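# A constant-factor approximation for *k*-median with freely assigned priorities and a budget for every priority

Claude

*Autonomous unpublished manuscript*

Dear editor,

The clients of a service network often need different grades of service. In the model of Ravi and Sinha [1], every client has a priority, and only a facility opened at that priority or above may serve it. Two forms of this model have been studied under the $k$-median objective. Zhang et al. [2] allow any facility to be opened at any priority, charge a price for the priority, and bound only the total number of open facilities. They obtain the ratio $6.6743+\epsilon$. Kumar and Sabharwal [3] fix the priority of each facility in advance and impose a separate budget on every priority. They obtain a constant ratio for two priorities, and show that the natural relaxation has an unbounded integrality gap from four priorities on. We show that, in the facility model of [2], a constant ratio is possible with a hard budget on every priority, however many priorities there are.

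Earlier methods do not appear to give this result. The Lagrangian method of [2] merges two solutions to meet one budget. The recent ratios $2+\epsilon$ [4] and $1+2/e+\epsilon$ [5] for $k$-median concern one budget and no priorities. Matroid median [6–8] allows many budgets, but lets every open facility serve every client. Priority facility location has constant ratios even with penalties [9] or outliers [10], but has no facility budget. We know of no earlier constant-factor approximation for the following problem when $L$ is part of the input.

**Definition 1** (budgeted $k$-median with priorities, or budgeted $k$-MP)**.** An instance consists of

- clients $\mathcal D$ and facilities $\mathcal F$ in a metric space with distance $c$;
- priorities $\mathcal P=\{1,\dots,L\}$ with opening costs $0\le f(1)\le\dots\le f(L)$;
- a priority $g(j)\in\mathcal P$ and a weight $w_j\ge0$ for each client $j$;
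- nonnegative integer budgets $k,k_1,\dots,k_L$.

Any facility may be opened at any one priority. A solution opens at most $k_p$ facilities at each priority $p$, and at most $k$ in total. Let $d_j$ be the distance from $j$ to the nearest facility opened at priority at least $g(j)$. The goal is to minimize the opening cost plus $\sum_j w_jd_j$.

All input numbers are rational and written in binary. The problem of [2] is the case $w_j=1$ and $k_1=\dots=k_L=k$.

**Theorem 1.** Budgeted $k$-MP has a deterministic $256$-approximation algorithm that violates no budget and runs in time polynomial in the input size, including $L$. More generally, let $q\ge1$ be a fixed integer, and suppose that client $j$ pays $w_jd_j^q$, that opening facility $i$ costs an additional $f_i\ge0$ regardless of its priority, and that the open facilities must be independent in a given matroid. Then the ratio $256^q$ is achievable in polynomial time.

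The guarantee holds against the natural relaxation. Hence the unbounded gap of [3] disappears, for every $L$, once priorities can be assigned freely.

The theorem also has an interpretation over time. Read the priorities from $L$ down to $1$ as periods. A prescribed number of facilities may be built in each period, built facilities stay in place, and the demand changes arbitrarily but is known in advance. This is the discrete metric form of Drezner's progressive $p$-median problem [11], and Theorem 1 approximates it within a constant for any number of periods. The incremental medians of Mettu and Plaxton [12] cover the case in which the demand never changes.

In the problem *with penalties*, client $j$ pays $\min\{w_jd_j,\pi_j\}$ for a given $\pi_j\ge 0$, and pays $\pi_j$ if no open facility can serve it. Both $k$-median [13] and priority facility location [9] keep constant ratios under penalties. Budgeted $k$-MP does not, and we determine the order of its best ratio.

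**Theorem 2.** Budgeted $k$-MP with penalties has a randomized algorithm that violates no budget, runs in expected polynomial time, and has expected ratio $O(\log(2L))$. For every $\epsilon>0$, it is NP-hard to approximate this problem within $(1-\epsilon)\ln L$, even on a line with no opening costs.

Neither theorem covers facilities whose priorities are fixed in advance. The constant $256$ is not optimized, and it does not improve the ratio of [2] for a single budget.

*Our algorithm.* We group the fractional openings into a hierarchy of clusters. Each cluster obtains at most one facility, either directly from a budget or from its parent cluster, and passes it down. All these choices form a single matroid intersection problem, so all budgets can be met at once. The main task is to bound the probability that a cluster inherits a facility of too low a priority.

Three ingredients come from earlier work. Pairing balls of half a unit of mass follows [14, 15]. Cutting sorted fractional mass into units and rounding by a matching follows Shmoys and Tardos [16]. Matroid intersection was used for median problems in [6–8].

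We start from an optimal solution $(x,y)$ of the following linear program.

$$\min\ \sum_{i,j}w_jc(j,i)x_{ij}+\sum_{i,p}f(p)y_{ip}\qquad\text{LP1}$$

$$\text{s.t.}\quad \sum_i x_{ij}=1,\quad\forall j,\tag{1}$$

$$x_{ij}\le\sum_{p\ge g(j)}y_{ip},\quad\forall i,j,\tag{2}$$

$$\sum_p y_{ip}\le1\ \ \forall i,\qquad \sum_i y_{ip}\le k_p\ \ \forall p,\qquad \sum_{i,p}y_{ip}\le k,\qquad x,y\ge0.\tag{3}$$

We lay the openings out on a time axis, with higher priorities first. Let $T_p=\sum_i\sum_{p'\ge p}y_{ip'}$ and $T_{L+1}=0$. Cut $[T_{p+1},T_p)$ into intervals of lengths $y_{ip}$, one for each $i\in\mathcal F$. Every instant $\omega\in[0,T_1)$ then has a facility $i(\omega)$ and a priority $p(\omega)$, and $p(\omega)\ge p$ exactly when $\omega<T_p$. For $Q\subseteq\mathcal F$, let $\mu_t(Q)$ be the measure of $\{\omega<t:i(\omega)\in Q\}$. This quantity is continuous and nondecreasing in $t$.

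For a client $j$, define
$$t_j=T_{g(j)},\qquad B_j(r)=\{i\in\mathcal F:c(j,i)\le r\},\qquad u_j(r)=\max\{0,\,1-\mu_{t_j}(B_j(r))\}.$$
Thus $u_j(r)$ is the mass that $j$ lacks within distance $r$. Constraints (1) and (2) give
$$u_j(r)\le\sum_{i:\,c(j,i)>r}x_{ij}.\tag{4}$$

Let $\delta$ be the least positive client–facility distance, or $1$ if there is none. Let $\sigma$ be one of the four largest integers with $2^{\sigma+4}<\delta$, and set $r_l=2^\sigma16^l$. Then $r_1<\delta$. Let $H\ge0$ be the least integer such that no client–facility distance exceeds $r_H$. The number $H$ is polynomial in the input size.

**Lemma 1.** We can find in polynomial time partitions $\mathcal Q_0,\dots,\mathcal Q_H$ of $\mathcal F$, each refining the next, such that for every $l$:

(a) every part of $\mathcal Q_l$ has diameter at most $13.5\,r_l$;

(b) for every client $j$ with $u_j(r_l)\le1/2$, some $Q\in\mathcal Q_l$ meets $B_j(r_l)$ and satisfies $B_j(r_l)\subseteq Q$ or $\mu_{t_j}(Q)\ge1$

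(see Appendix A for the proof).

We call the parts of $\mathcal Q_l$ the *nodes of level $l$*. Equal sets at different levels are different nodes. For $l<H$, the *parent* of a node of level $l$ is the node of level $l+1$ that contains it. For sets $Z$ and $Q$, let $c(Z,Q)$ be the least distance between their points.

The *closing time* $\psi(Q)$ of a node $Q$ of level $l$ is the least $t\in[0,T_1]$ at which one of the following holds:

- (C1) $\mu_t(Q)\ge1$;
- (C2) $l\ge1$, and some $Z\in\mathcal Q_{l-1}$ with $c(Z,Q)\le2r_{l-1}$ has $\mu_t(Z)\ge1$.

If there is no such $t$, then $\psi(Q)=\infty$. Let $U(Q)=\{\omega<\psi(Q):i(\omega)\in Q\}$. By (C1), its measure $|U(Q)|$ is at most $1$. Rule (C2) stops a node from collecting mass once a smaller node nearby has a full unit. It prevents a client near a cluster boundary from inheriting low priorities from a long chain of ancestors.

If $Q'$ is the parent of $Q$, then
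$$\psi(Q')\le\psi(Q).\tag{5}$$
Indeed, (C1) for $Q$ implies (C1) for $Q'$. If $Z$ witnesses (C2) for $Q$, then the parent of $Z$ witnesses (C2) for $Q'$.

We now build a directed graph whose vertices are the priorities, the nodes, and the facilities. For an instant $\omega$, let $Q_0,\dots,Q_H$ be the nodes containing $i(\omega)$. By (5), those with $\omega\in U(Q_l)$ form a possibly empty prefix $Q_0,\dots,Q_h$. Route $\omega$ along the path
$$p(\omega)\to Q_h\to\dots\to Q_0\to i(\omega).$$
If the prefix is empty, this path is the single arc $p(\omega)\to i(\omega)$. The *weight* of an arc is the measure of the instants routed through it. We also give every node $Q$ a loop of weight $1-|U(Q)|$.

**Lemma 2.** Let $\mathcal M$ be a matroid on $\mathcal F$ whose polytope contains $(\sum_p y_{ip})_{i\in\mathcal F}$. We can list in polynomial time a distribution over arc sets in which each arc appears with probability equal to its weight, and every listed set satisfies the following:

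(a) exactly one arc enters and exactly one arc leaves each node, a loop counting as both;

(b) at most one arc enters each facility, and the entered facilities are independent in $\mathcal M$;

(c) for each $p$, at most $\lceil\sum_i y_{ip}\rceil$ arcs leave $p$, and at most $\lceil T_p\rceil$ arcs leave $\{p,\dots,L\}$

(see Appendix B for the proof).

If there is no matroid constraint, we take $\mathcal M$ to be the free matroid. By (a), the chosen arcs other than loops form paths from priorities to facilities, and no two paths share a node. A path through a node $Q$ ends at a facility of $Q$. For each path from $p$ to $i$, we open $i$ at priority $p$.

By (b), (c) and (3), no facility is opened twice and every budget is respected. The expected number of facilities opened at $p$ is $\sum_i y_{ip}$, and facility $i$ is open with probability $\sum_p y_{ip}$. It remains to bound the distances.

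**Lemma 3.** For each choice of $\sigma$, each client $j$, and each $0\le l\le H$,
$$\Pr[d_j>r_{l+1}]\le2\sum_{m=l}^{H}u_j(r_m)$$
(see Appendix C for the proof).

Since $u_j(r_H)=0$, every client is served in every outcome.

**Lemma 4.** Choose $\sigma$ uniformly among its four values. For each client $j$ and each nondecreasing convex function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$,
$$\mathbb E\,\varphi(d_j/256)\le\sum_i x_{ij}\,\varphi(c(j,i))$$
(see Appendix D for the proof).

We can now prove Theorem 1. The expected opening cost equals that of $y$. By Lemma 4 with $\varphi(z)=z$, the expected connection cost is at most $256$ times that of $x$. We return the cheapest of the polynomially many solutions listed for the four values of $\sigma$.

For the general statement, replace $c(j,i)$ by $c(j,i)^q$ in the objective of LP1, add the term $\sum_{i,p}f_iy_{ip}$, and require $(\sum_p y_{ip})_i$ to lie in the matroid polytope. This program is solvable in polynomial time with an independence oracle [17]. The same rounding preserves both kinds of opening cost in expectation, and Lemma 4 with $\varphi(z)=z^q$ gives the ratio $256^q$.

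*Penalties.* Lemma 3 charges a client for its missing mass at every larger scale. A convex cost can pay for this sum, but a cost capped by a penalty cannot. We therefore round the partitions of Lemma 1 in a second way. Let $\lambda=\lceil16\ln(2L)\rceil$ and $c(j,\emptyset)=\infty$.

**Lemma 5.** Let $y\ge0$ be such that every $T_p$ is either $0$ or at least $1$. In expected polynomial time we can sample sets $S_L\subseteq\dots\subseteq S_1\subseteq\mathcal F$ such that $|S_p|\le\lceil T_p\rceil$ always holds, and
$$\Pr[c(j,S_{g(j)})>256z]\le2\lambda\,u_j(z)$$
for every client $j$ and every $z>0$ (see Appendix E for the proof).

To obtain the algorithm of Theorem 2, evaluate the empty solution separately, and try every value $p^*$ of the highest priority opened by an optimal solution. In LP1, replace (1) by $\sum_i x_{ij}+s_j=1$ with $s_j\ge0$, and add $\sum_j\pi_js_j$ to the objective. Also require $\sum_i y_{ip^*}\ge1$, and $y_{ip}=0$ for $p>p^*$. For the correct $p^*$ this is a relaxation, and Lemma 5 applies to its optimal solution.

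Order $S_1$ so that every $S_p$ is a prefix. Open its $h$-th facility at priority $\max\{p:\lceil T_p\rceil\ge h\}$. Every facility of $S_p$ then has priority at least $p$. The number opened at $p$ is at most
$$\lceil T_p\rceil-\lceil T_{p+1}\rceil\le\lceil T_p-T_{p+1}\rceil\le k_p,$$
and the total is at most $\lceil T_1\rceil\le k$. With $f(0)=0$, the opening cost is at most
$$\sum_p\big(f(p)-f(p-1)\big)\lceil T_p\rceil\le2\sum_{i,p}f(p)y_{ip}.$$

Inequality (4) now reads $u_j(r)\le s_j+\sum_{i:c(j,i)>r}x_{ij}$. Hence a client with $w_j>0$ has expected cost
$$\int_0^{\pi_j}\Pr[w_jd_j>z]\,dz\le2\lambda\int_0^{\pi_j}u_j\Big(\frac{z}{256w_j}\Big)dz\le2\lambda\Big(\pi_js_j+256\sum_i w_jc(j,i)x_{ij}\Big).$$
A client with $w_j=0$ is unserved with probability at most $2\lambda s_j$, so the same bound holds. This proves the upper bound of Theorem 2. The lower bound is proved in Appendix F.

## Appendix A. Proof of Lemma 1

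Let $\mathcal Q_{-1}$ be the partition into singletons. Fix $l\ge0$, write $r=r_l$, and call the parts of $\mathcal Q_{l-1}$ *atoms*. By induction, every atom has diameter at most $13.5r/16\le7r/8$.

Start from $\mathcal Q_{l-1}$ and process the clients with $u_j(r)\le1/2$ in nondecreasing order of $t_j$.

- If $B_j(r)$ meets a current part $R$ with $\mu_{t_j}(R)\ge1$, do nothing.
- Otherwise, merge all current parts that meet $B_j(r)$.

Let $\mathcal Q_l$ be the final partition. Property (b) holds for $j$ just after $j$ is processed. It continues to hold because parts only grow.

For (a), observe that each part $R$ produced by a merge has the following form. There is a set $J(R)$ of processed clients such that $R$ is the union of the atoms meeting the balls $B_{j'}(r)$ with $j'\in J(R)$. In particular, $R$ contains these balls.

Suppose that $j$ causes a merge, and let $R$ be one of the parts being merged. Then $\mu_{t_j}(R)<1$. Suppose that $R$ came from an earlier merge. Every $j'\in J(R)$ has $t_{j'}\le t_j$, so $\mu_{t_j}(B_{j'}(r))\ge1/2$. Two such balls inside $R$ cannot be disjoint. Any two points of $R$ are therefore linked through an atom, two intersecting balls, and another atom. This gives
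$$\operatorname{diam}(R)\le\tfrac78r+2r+2r+\tfrac78r=\tfrac{23}{4}r.$$
The same bound holds if $R$ is an atom. All parts being merged meet $B_j(r)$, so their union has diameter at most $\frac{23}{4}r+2r+\frac{23}{4}r=13.5r$. ∎

## Appendix B. Proof of Lemma 2

We use Edmonds' theorem: the intersection of the independence polytopes of two matroids is the convex hull of their common independent sets. Given independence oracles, a rational point of this intersection can be written in polynomial time as a convex combination of polynomially many common independent sets [17].

Define two matroids on the arcs of positive weight. In the first, a set is independent if at most one of its arcs leaves each node and it satisfies (c). These are upper bounds on a laminar family of arc sets, so they define a matroid. Its polytope is described by the same bounds and the unit cube.

In the second, a set is independent if at most one of its arcs enters each node and it satisfies (b). This is the direct sum of a partition matroid and the matroid obtained from $\mathcal M$ by replacing each facility with parallel copies, one for each entering arc.

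The total weight entering a node $Q$ is $|U(Q)|+(1-|U(Q)|)=1$, and so is the total weight leaving it. The weight leaving priority $p$ is $\sum_i y_{ip}$. The weight entering facility $i$ is $\sum_p y_{ip}\le1$. Hence the weight vector lies in the first polytope.

It also lies in the second. A set of arcs whose heads form $A\subseteq\mathcal F$ has weight at most $\sum_{i\in A}\sum_p y_{ip}$, which is at most the rank of $A$ in $\mathcal M$.

Decompose the weight vector by Edmonds' theorem. This gives the stated probabilities, together with (b) and (c). At each node, the numbers of entering and leaving arcs are at most $1$ and have expectation $1$. They therefore equal $1$ in every set of positive probability, which is (a). ∎

## Appendix C. Proof of Lemma 3

Fix $j$ and write $t=t_j$. Call an arc *late* if it leaves a priority smaller than $g(j)$. The late arcs entering a node $Q$ carry only instants of $U(Q)\cap[t,T_1)$. This has two consequences.

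(i) If $\psi(Q)\le t$, then no late arc entering $Q$ is ever chosen.

(ii) If $\psi(Q)>t$, then the late arcs entering $Q$ and the loop at $Q$ have total weight at most
$$|U(Q)\cap[t,T_1)|+1-|U(Q)|=1-\mu_t(Q).$$

Call a node $Q$ *good* if its loop is not chosen and no chosen late arc enters $Q$ or an ancestor of $Q$. By Lemma 2(a), a good node lies on a chosen path. The first arc of that path enters $Q$ or an ancestor, so it is not late. Hence a good node contains an open facility that can serve $j$.

**Claim.** If a node $Q$ of level $l$ has $\psi(Q)\le t$, then in every outcome each point of $Q$ is within $15r_l$ of an open facility that can serve $j$.

We use induction on $l$. Suppose that (C1) holds at time $\psi(Q)$, as it must when $l=0$. Then $|U(Q)|=1$, so the loop at $Q$ is never chosen. By (5) and (i), $Q$ is good, and Lemma 1(a) gives the claim.

Otherwise, (C2) holds at time $\psi(Q)$ with some witness $Z$. Then $\psi(Z)\le\psi(Q)\le t$. By induction, each point of $Q$ has a suitable facility within
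$$13.5r_l+2r_{l-1}+15r_{l-1}\le15r_l.$$
This proves the claim.

We turn to the lemma. It is trivial if $u_j(r_l)>1/2$. Otherwise, let $Q_l$ be the node given by Lemma 1(b), and let $Q_{l+1},\dots,Q_H$ be its ancestors. All these nodes meet $B_j(r_l)$. If $\psi(Q_l)\le t$, the claim gives $d_j\le16r_l=r_{l+1}$ in every outcome.

Assume now that $\psi(Q_l)>t$. Then $\mu_t(Q_l)<1$, so $B_j(r_l)\subseteq Q_l$. If $Q_l$ is good, then $d_j\le14.5r_l<r_{l+1}$. Let $h$ be the largest level with $\psi(Q_h)>t$. By (5), (i), (ii) and the union bound,
$$\Pr[d_j>r_{l+1}]\le\sum_{m=l}^{h}\big(1-\mu_t(Q_m)\big).\tag{6}$$

We show that $B_j(r_m)\subseteq Q_m$ for $l\le m<h$. Suppose not. Since $Q_m$ meets this ball, no part of $\mathcal Q_m$ contains the ball. As $u_j(r_m)\le1/2$, Lemma 1(b) gives some $Z\in\mathcal Q_m$ that meets the ball and has $\mu_t(Z)\ge1$. The node $Q_{m+1}$ also meets the ball, so $c(Z,Q_{m+1})\le2r_m$. By (C2) and (5), $\psi(Q_h)\le\psi(Q_{m+1})\le t$, a contradiction.

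Each term of (6) with $m<h$ is therefore at most $u_j(r_m)$. The last term is at most $u_j(r_l)$, because $B_j(r_l)\subseteq Q_h$. The sum is at most $2\sum_{m=l}^Hu_j(r_m)$. ∎

## Appendix D. Proof of Lemma 4

For fixed $\sigma$ and every $z>0$, we have
$$\Pr[d_j>256z\mid\sigma]\le2\sum_{0\le m\le H:\ r_m>z}u_j(r_m).\tag{7}$$
To check this, consider three cases.

- If $r_{l-1}\le z<r_l$ with $1\le l\le H$, then $256z\ge r_{l+1}$. Apply Lemma 3 at level $l$.
- If $z<r_0$, then $d_j>256z$ implies $d_j\ge\delta>r_1$. Apply Lemma 3 at level $0$.
- If $z\ge r_H$, the probability is zero, since $j$ is always served.

The four values of $\sigma$ give disjoint sets of radii, and every radius is a power of two. Averaging (7) yields
$$\Pr[d_j>256z]\le\frac12\sum_{n\in\mathbb Z:\ 2^n>z}u_j(2^n).$$
Integrating against $d\varphi(z)$ and applying (4), we get
$$\mathbb E\,\varphi(d_j/256)\le\frac12\sum_{n\in\mathbb Z}\varphi(2^n)u_j(2^n)\le\frac12\sum_i x_{ij}\sum_{n:\ 2^n<c(j,i)}\varphi(2^n).$$
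For $b>0$ and $2^n<b$, convexity and $\varphi(0)=0$ give $\varphi(2^n)\le2^n\varphi(b)/b$. Also $\sum_{n:2^n<b}2^n\le2b$. The inner sum is thus at most $2\varphi(c(j,i))$. ∎

## Appendix E. Proof of Lemma 5

Fix any of the four values of $\sigma$. The proof of Lemma 1 uses only $y\ge0$, so its partitions are available. Their parts, the singletons and $\mathcal F$ form a laminar family. Extend this family to a binary tree with root $\mathcal F$ and singleton leaves, in which each internal set is the disjoint union of its two children. In this appendix, *node* refers to this tree.

Let $u(Q,p)=\max\{0,1-\mu_{T_p}(Q)\}$. At priority $p$, call $Q$ *heavy* if $u(Q,p)\le1/2$ and *full* if $u(Q,p)=0$. The priorities at which a node is heavy form an initial segment of $\mathcal P$. Each internal node marks one child whose segment is longest. The edges to marked children split the tree into vertex-disjoint downward paths, some of which may be single nodes.

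**Sampling.** Give each path an independent uniform number $\theta\in(0,1)$. A node $Q$ on that path is *active* at $p$ if $\lambda u(Q,p)<\theta$. Thus
$$\Pr[Q\text{ is inactive at }p]=\min\{1,\lambda u(Q,p)\}.\tag{8}$$
Full nodes are active, and active nodes are heavy. A node active at $p$ is active at every lower priority.

The parent of an active node is also active at the same priority. For a marked child, this holds because the two share $\theta$. If an unmarked child is active, then both children are heavy, so the parent is full.

After sampling, let each internal node point to a child whose segment of active priorities is longest. Following pointers from $Q$ leads to a facility $\ell(Q)\in Q$. Set
$$S_p=\{\ell(Q):Q\text{ is active at }p\}.$$
These sets are nested. If $Q$ has a child active at $p$, then the child to which it points is active at $p$. Hence $|S_p|$ is at most the number of inclusion-minimal nodes active at $p$.

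**Counting.** Fix $p$. If $T_p=0$, no node is active. Otherwise the root is full. Let $\mathcal A$ be the set of non-full nodes with a full parent. These nodes and the full leaves partition $\mathcal F$. Let $N$ be their total number, and let $V=\sum_{A\in\mathcal A}u(A,p)$. Adding up their masses gives
$$N-V\le T_p.\tag{9}$$

Group the nodes of $\mathcal A$ by parent. A group $G$ has one or two members. Put $v_G=\sum_{A\in G}u(A,p)$. Then $v_G\le1$, where for two members we use that their parent is full. Let $A_G$ be a member with the largest value of $u(\cdot,p)$, and let $\xi$ be the number of groups for which $A_G$ is inactive.

Every minimal active node is of one of three kinds:

- a full leaf;
- a subset of a member of $\mathcal A$;
- the parent of a group of two inactive nodes.

A member of $\mathcal A$ contains at most one minimal active node, since two disjoint heavy subsets would make it full. It contains none if it is inactive. So a group $G$ accounts for at most $|G|$ minimal active nodes, and for at most $|G|-1$ if $A_G$ is inactive. Therefore $|S_p|\le N-\xi$. By (9), the event $\xi\ge\lfloor V\rfloor$ implies
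$$|S_p|\le N-\lfloor V\rfloor=\lceil N-V\rceil\le\lceil T_p\rceil.$$

The sets $A_G$ are pairwise disjoint, so they lie on different paths and are inactive independently. By (8), $A_G$ is inactive with probability at least $\min\{1,\lambda v_G/2\}$.

Suppose that $s$ groups have $\lambda v_G\ge2$. They always contribute $s$ to $\xi$, and they contribute at most $s$ to $V$. Put $\rho=\lfloor V\rfloor-s$. If $\rho\le0$, then $\xi\ge\lfloor V\rfloor$ always. Otherwise, the contribution $X$ of the remaining groups has mean $M\ge\lambda\rho/2$, and the Chernoff bound gives
$$\Pr[X<\rho]\le\Pr[X\le M/2]\le e^{-M/8}\le e^{-\lambda/16}\le\frac1{2L}.$$
All $L$ size bounds thus hold together with probability at least $1/2$. We repeat the sampling until they do. This at most doubles the probability of any event.

**Distances.** If $u_j(r_l)\le1/2$, Lemma 1(b) gives a node $Q$ that meets $B_j(r_l)$ and has $u(Q,g(j))\le u_j(r_l)$. When $Q$ is active at $g(j)$, we have $c(j,S_{g(j)})\le14.5r_l$. By (8),
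$$\Pr[c(j,S_{g(j)})>r_{l+1}]\le2\lambda u_j(r_l).$$
This inequality is trivial when $u_j(r_l)>1/2$. Apply it in the three cases of Appendix D. Since $u_j$ is nonincreasing, and constant on $[r_H,\infty)$, the lemma follows. ∎

## Appendix F. Proof of the lower bound in Theorem 2

For every $\epsilon>0$, it is NP-hard to approximate set cover on a universe of size $L$ within $(1-\epsilon)\ln L$ [18]. Take an instance with $m$ nonempty sets whose union is $\{1,\dots,L\}$. We identify elements with priorities and put $N=mL(L+1)$.

**Construction.** For each set $X=\{e_1>\dots>e_n\}$, put $e_0=L+1$ and build a gadget on the line. It has a facility $a$ and facilities $b_1,\dots,b_n$, where $b_h$ lies at distance $N^{-2h}$ to the right of $a$. The points $a$ of consecutive gadgets are at distance $2$. The gadget has the following clients.

| Type | Location | Priority | Weight | Penalty |
|---|---|---|---|---|
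| I, for $1\le h\le n$ | $b_h$ | $e_h$ | $N^{2n+1}$ | $N$ |
| II, for $1\le h\le n+1$ with $e_{h-1}>1$ | $a$ | $e_{h-1}-1$ | $N^{2h-1}$ | $N$ |
| III | $a$ | $L$ | $N^{2n}$ | $1$ |

Distinct facilities of the gadget are at distance at least $N^{-2n}$. The clients therefore pay as follows.

- The $h$-th client of type I pays $0$ if $b_h$ can serve it, and $N$ otherwise.
- The $h$-th client of type II pays at most $1/N$ if one of $a,b_h,\dots,b_n$ can serve it. Every other facility is at distance at least $N^{-2h+2}$, so otherwise it pays $N$.
- The client of type III pays $0$ if $a$ is opened at priority $L$, and $1$ otherwise.

Define
$$n_X(p)=1+|\{e\in X:e\ge p\}|,\qquad K_p=\sum_Xn_X(p)-1\quad(1\le p\le L),\qquad K_{L+1}=0.$$
Set $k_p=K_p-K_{p+1}\ge0$, $k=K_1$ and $f=0$. All numbers have polynomially many bits.

A feasible solution has at most $K_p$ facilities of priority at least $p$, for every $p$. Conversely, a solution with these bounds can be made feasible at no extra cost. List its facilities by nonincreasing priority, and raise the $h$-th to priority $\max\{p:K_p\ge h\}$.

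**From a cover to a solution.** Let $\mathcal C$ be a cover. For $X\notin\mathcal C$, open $a$ at $L$ and each $b_h$ at $e_h$. This gadget has $n_X(p)$ facilities of priority at least $p$.

For $X\in\mathcal C$, open each $b_h$ at $e_{h-1}-1$, which is at least $e_h$. Open $a$ at $e_n-1$ if $e_n>1$. This gadget has $1+|\{e\in X:e>p\}|$ facilities of priority at least $p$. That number is $n_X(p)-1$ if $p\in X$, and $n_X(p)$ otherwise.

Since $\mathcal C$ covers every $p$, all the bounds $K_p$ hold. Clients of type I pay $0$, and clients of type II pay at most $1/N$ each. The total cost is at most $|\mathcal C|+m(L+1)/N=|\mathcal C|+1/L$.

**From a solution to a cover.** Take a feasible solution of cost less than $N$. Let $\mathcal C$ consist of the sets whose facility $a$ is not opened at $L$. The clients of type III show that $|\mathcal C|$ is at most the cost.

Fix $p$ and $X$, and let $h=n_X(p)-1$. The clients of type I force $b_1,\dots,b_h$ to be open at priority at least $p$. The gadget has one more such facility in each of the following cases.

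- If $X\notin\mathcal C$, then $a$ is open at priority $L$.
- If $p\notin X$, then $e_h>p$. The $(h+1)$-th client of type II then forces one of $a,b_{h+1},\dots,b_n$ to be open at priority at least $p$.

If no set of $\mathcal C$ contained $p$, there would be at least $\sum_Xn_X(p)>K_p$ facilities of priority at least $p$. Hence $\mathcal C$ is a cover.

An algorithm with ratio $\alpha\le\ln L$ returns a solution of cost at most $2m\ln L<N$. It therefore yields a cover of size at most $\alpha(1+1/L)$ times the minimum. For $\alpha=(1-\epsilon)\ln L$ and large $L$, this factor is below $(1-\epsilon/2)\ln L$. Set cover instances with bounded $L$ can be solved exactly, so the lower bound follows. ∎
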